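\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\TRP}{\mathrm{TRP}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\be}{\boldsymbol{\beta}}

\title{\bf Stochastic Domination of the Trans-Lasso\\ via the Total Risk Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer learning method may fit its source and target data in sequence, like the Trans-Lasso, or jointly, like the Maximum a Posteriori (MAP) estimator under the Total Risk Prior.
Wycoff, Arab and Singh proved that the joint fit has the smaller mean squared error in the normal means model if the source penalty is zero, and conjectured the same for optimally tuned source penalties.
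We strengthen their theorem to stochastic domination, which covers every nondecreasing loss, and determine exactly which pairs of source penalties give it.
In particular, every Trans-Lasso that thresholds the source mean at no more than $1.95$ standard errors is dominated by an explicit MAP estimator. No constant above $2$ has this property.
For an arbitrary source penalty, we give a retuning that depends on the means and makes the error of the MAP stochastically smaller.
This proves the conjecture whenever the optimal Trans-Lasso penalty exists. Otherwise the weak inequality holds, and it can be an equality.
\end{abstract}

\section{Introduction}

When a \textit{target} sample is small, it is natural to borrow from a related \textit{source} sample.
One way to do so is to estimate the source parameter first and then shrink the target estimate towards it.
Another is to estimate both parameters together, penalizing their difference.
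The first approach ignores what the target sample says about the source parameter, and one would expect this to cost something.
In this article, we will show that in the normal means model the cost appears at every quantile of the estimation error, once the penalties of the two methods are properly matched.

\subsection{Existing Results and their Limitations}

\subsubsection{Two-Stage and Joint Transfer Learning}

Two-stage Lasso procedures were developed by \citet{bastani}, \citet{li} and \citet{tian}, and joint procedures by \citet{gross}, \citet{he} and \citet{lim}, among others.
The theory for these methods consists mainly of convergence rates, along with high-dimensional asymptotics \citep{okajima}.
Such results do not order two given estimators at a given sample size.

The closest work to ours is that of \citet{wycoff}, who introduced the Total Risk Prior (TRP).
They compare its MAP estimator to a Trans-Lasso whose first stage uses only the source data, and we use the name Trans-Lasso in their sense.
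Each method has a transfer penalty $\lambda_t$ and a source penalty $\lambda_p$.
Their Theorem 3 states that, in the normal means model with $\lambda_p=0$, the MAP-TRP has strictly smaller mean squared error (MSE) at all values of the means.
This concerns one loss function, and it excludes the thresholding of the source estimate that makes the first stage a Lasso.
They observe that dominance can fail when the two methods share a positive $\lambda_p$.
Their Conjecture 1 asserts that it returns if each method's risk is minimized over $\lambda_p$.
We know of no later progress on this question.

\subsubsection{Exact Results for Combining Two Estimators}

With $\lambda_p=0$, the MAP-TRP is the soft-thresholding combination of an unbiased and a possibly biased estimator, studied by \citet{bickel} and \citet{armstrong}.
\citet[Theorem 3.3]{lin} compute its error distribution and show that its coverage decreases with the size of the bias.
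\citet{green} and \citet{wang} construct shrinkage estimators that dominate the target-only estimator under quadratic loss.
These results address comparisons other than that between joint and two-stage fitting.

Our criterion is that of \citet{hwang}.
One estimator \textit{stochastically dominates} another if its absolute error is stochastically smaller at every parameter value.
Equivalently, its risk is no larger under any nondecreasing function of the absolute error.

\subsection{Our Contributions}

Section \ref{sec:dom} gives a necessary and sufficient condition on the two source penalties for the MAP-TRP to stochastically dominate the Trans-Lasso (Theorem \ref{thm:main}).
Theorem 3 of \citet{wycoff} follows by setting both penalties to zero and choosing squared error loss.
The condition can be met exactly when the Trans-Lasso's source threshold is at most a critical value, which is never less than $1.95$ standard errors (Theorem \ref{thm:critical}).

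Section \ref{sec:oracle} treats all source penalties.
Given the means, we exhibit a penalty for which the MAP-TRP has stochastically smaller error (Theorem \ref{thm:oracle}), and thereby settle the conjecture (Corollary \ref{cor:conj}).
For large penalties, dependence on the means is unavoidable even under squared error loss (Proposition \ref{prop:imposs}).

The proofs express both error distributions as exponential tilts of a single probability measure and then apply the Neyman--Pearson lemma.
Using optimal tests to obtain concentration of estimators is a classical idea from median unbiased estimation \citep[Section 3.5]{lehmann}.
Our estimators are biased, and the main difficulty is to show that a loss in one tail is repaid in the other.

\subsection{Problem Setting and Notation}

We observe independent sample means $\bar y_0\sim N(\mu_0,s_0)$ and $\bar y_1\sim N(\mu_1,s_1)$ with known variances $s_0,s_1>0$, and we estimate $\mu_0$.
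The transfer penalty $\lambda_t>0$ is fixed and common to both methods.
The MAP-TRP is the first coordinate of the minimizer of
\begin{equation}\label{eq:cost}
\frac{(\theta_0-\bar y_0)^2}{2s_0}+\frac{(\theta_1-\bar y_1)^2}{2s_1}
+\lambda_t|\theta_0-\theta_1|+\lambda_p|\theta_1|\,.
\end{equation}
The Trans-Lasso chooses $\theta_1$ to minimize the sum of the second and fourth terms, and then chooses $\theta_0$ to minimize the sum of the other two.
Define
\[
\rho=s_1/s_0\,,\qquad L=\lambda_t\sqrt{s_1}\,,\qquad t=\lambda_p\sqrt{s_1}\,.
\]
We divide the data and the means by $\sqrt{s_1}$, so that from now on $s_1=1$, $s_0=1/\rho$, $\lambda_t=L$ and $\lambda_p=t$.
Thus $t$ is the Trans-Lasso's source threshold measured in standard errors.

Let $S(y,t)=\operatorname{sgn}(y)(|y|-t)^+$.
Let $a=L/\rho$, and let $\Pi$ be the projection onto $[\bar y_0-a,\bar y_0+a]$.
The closed forms found by \citet{wycoff}, which we verify in Appendix \ref{ap:tail}, can be written as
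\begin{equation}\label{eq:closed}
\hat\mu^{\TL}_t=\Pi\big(S(\bar y_1,t)\big)\,,\qquad
\hat\mu^{\TRP}_t=\Pi\left(\frac{S(\rho\bar y_0+\bar y_1,t)}{1+\rho}\right).
\end{equation}
Both estimators are odd in the data, so in the proofs we may assume $\mu_0\ge0$.
We write $\phi$, $\Phi$ and $\bPhi=1-\Phi$ for the standard normal density, distribution function and upper tail, and $\E[X;A]=\E[X\one_A]$.

\section{Stochastic Domination of the Trans-Lasso}\label{sec:dom}

\subsection{A Common Form for the Error Distributions}

Let $G\sim N(0,1)$.
Independently, let $W$ be an $N(0,\rho)$ variable conditioned to lie in $(-L,L)$, and put
\[
Z=G+W\,.
\]
Here $G$ represents the source noise, and $W$ the rescaled target noise when the estimate is within reach of the first stage.
For $T\in\{G,Z\}$, define
\[
A_T(u,x)=\E[e^{-uZ};T>x]\,,\qquad B_T(u,x)=\E[\sinh(uZ);T>x]\,.
\]
Also set $b(u)=\bPhi\big((L+\rho u)/\sqrt\rho\big)$ and $c(u)=\big(2\Phi(L/\sqrt\rho)-1\big)e^{-(1+\rho)u^2/2}$.

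\begin{proposition}\label{prop:tail}
Let $\mu_0\ge0$, $d=\mu_1-\mu_0$, $t\ge0$ and $u>0$.
Let $(\hat\mu,T)$ be either $(\hat\mu_t^{\TL},G)$ or $(\hat\mu_t^{\TRP},Z)$. Then
\begin{equation}\label{eq:tail}
\Pb(|\hat\mu-\mu_0|>u)=2b(u)+c(u)\times
\begin{cases}
\E[e^{uZ}]-2B_T(u,|t-d|)\,, & u<\mu_0\,,\\
A_T(u,t-d)+A_T(u,t+d)\,, & u\ge\mu_0\,.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
This is a Gaussian change of measure, carried out in Appendix \ref{ap:tail}.
\end{proof}

The two methods therefore differ only in whether a threshold is applied to $G$ or to $Z$.
We will convert one kind of threshold into the other in two ways.
The first matches probabilities and the second matches truncated means:
\begin{align}
\Pb\big(Z>q(x)\big)&=\bPhi(x)\,, && x\in\R\,,\label{eq:q}\\
\E\big[Z;Z>m(x)\big]&=\phi(x)\,,\quad m(x)>0\,, && x\ge0\,.\label{eq:m}
\end{align}
Finally, let
\[
\kappa=\inf_{x\ge0}\,\{m(x)-x\}\,.
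\]
The functions $q,m$ and the number $\kappa$ depend only on the known quantities $\rho$ and $L$.
Appendix \ref{ap:maps} shows that they are well defined, that $0<\kappa<L$, and that $q(x)-x$ increases strictly from $0$ to $L$ on $[0,\infty)$.

\subsection{The Dominating Penalties}

\begin{theorem}\label{thm:main}
For any $\rho,L>0$ and $t,t'\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $\mu_0,\mu_1\in\R$ and $u>0$,
\[
\Pb\big(|\hat\mu^{\TRP}_{t'}-\mu_0|>u\big)\le\Pb\big(|\hat\mu^{\TL}_{t}-\mu_0|>u\big)\,.
\]
\item[(ii)] The inequality in (i) holds strictly for all $\mu_0,\mu_1\in\R$ and $u>0$.
\item[(iii)] $q(t)\le t'\le t+\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound on $t'$ governs the second case of \eqref{eq:tail}, and the upper bound governs the first.
Appendix \ref{ap:main} has the argument.
\end{proof}

Since $\E[X^2]=\int_0^\infty2u\,\Pb(|X|>u)\,du$, statement (ii) gives a strictly smaller MSE.
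Condition (iii) holds for $t=t'=0$, which recovers Theorem 3 of \citet{wycoff}.
It fails whenever $t=t'>0$, so the joint method needs a larger source penalty than the two-stage one.
This agrees with their suggestion that the two methods are parameterized differently.

The interval in (iii) is nonempty exactly when $t\le t^*$, where $t^*=t^*(\rho,L)\in(0,\infty)$ is the unique solution of $q(t^*)-t^*=\kappa$.
This critical value has a lower bound that is free of the variances and of the transfer penalty.

\begin{theorem}\label{thm:critical}
We have
\[
1.95\le\inf_{\rho,L>0}t^*(\rho,L)\le2\,.
\]
In the original units, every Trans-Lasso with $\lambda_p\sqrt{s_1}\le1.95$ is therefore dominated, in the strict sense of Theorem \ref{thm:main}(ii), by the MAP-TRP with source penalty $q(\lambda_p\sqrt{s_1})/\sqrt{s_1}$.
\end{theorem}
\begin{proof}
Both bounds are derived in Appendix \ref{ap:critical}.
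\end{proof}

\textit{Remark:} As $L\to\infty$, $q(t)\to t\sqrt{1+\rho}$.
In this limit the dominating rule thresholds the precision-weighted mean at $t$ of its own standard errors.

\subsection{Regression with Orthogonal Designs}

Suppose that $\mathbf y_k\sim N(\X_k\be_k,\mathbf I)$ independently for $k=0,1$, where $\be_k\in\R^P$ and $\X_k^\top\X_k=\operatorname{diag}(1/s_{k1},\ldots,1/s_{kP})$.
Define both methods as before, with residual sums of squares and $\ell_1$ norms in \eqref{eq:cost}.
Give the Trans-Lasso the source penalty $\lambda_p$ and the MAP-TRP the source penalty $\lambda_p'$.

\begin{corollary}\label{cor:orth}
Call $\ell(|\hat\beta_{01}-\beta_{01}|,\ldots,|\hat\beta_{0P}-\beta_{0P}|)$ a monotone loss if $\ell\ge0$ is measurable and nondecreasing in each argument.
The MAP-TRP has risk at most that of the Trans-Lasso for all $\be_0,\be_1$ and all monotone losses if and only if Theorem \ref{thm:main}(iii) holds in each coordinate.
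This is always so for $\lambda_p=\lambda_p'=0$.
If the variances do not depend on the coordinate, it is so for the penalties in Theorem \ref{thm:critical}.
\end{corollary}
\begin{proof}
Both methods act coordinatewise on the least squares estimates, so each has independent errors across coordinates.
Under (iii), couple the two absolute errors in each coordinate through their quantile functions, using independent uniform variables for different coordinates.
The two error vectors are then ordered coordinatewise.
For the converse, take $\ell$ to be the indicator that one coordinate exceeds $u$.
\end{proof}

The monotone losses include every $\ell_r$ norm of the error and the target prediction loss.

\section{Analysis under an Arbitrary Source Penalty}\label{sec:oracle}

\subsection{Retuning at Given Means}

When $t>t^*$, no single $t'$ gives stochastic domination.
For large $t$, restricting attention to squared error does not help.
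Write $R^{\TL}(t)$ and $R^{\TRP}(t)$ for the MSEs of the estimators in \eqref{eq:closed}.

\begin{proposition}\label{prop:imposs}
Fix $\rho,L>0$. For all sufficiently large $t$, there is no $t'\ge0$ such that $R^{\TRP}(t')\le R^{\TL}(t)$ at every $(\mu_0,\mu_1)$.
\end{proposition}
\begin{proof}
Large means and zero means place incompatible demands on $t'$, as Appendix \ref{ap:imposs} shows.
\end{proof}

A comparison covering all penalties must therefore let the tuning depend on the means, as the conjecture does.
It need not depend on the loss.

\begin{theorem}\label{thm:oracle}
Fix $\rho,L>0$, $t\ge0$ and $\mu_0,\mu_1\in\R$.
Let $d=\mu_1-\mu_0$ if $\mu_0\ge0$ and $d=\mu_0-\mu_1$ otherwise, and put
\[
t'=d+m(|t-d|)\,.
\]
Then $t'>t$, and for every $u>0$,
\[
\Pb\big(|\hat\mu^{\TRP}_{t'}-\mu_0|>u\big)<\Pb\big(|\hat\mu^{\TL}_{t}-\mu_0|>u\big)\,.
\]
\end{theorem}
\begin{proof}
The key step is Lemma \ref{lem:twotail}, which trades one tail against the other.
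Appendix \ref{ap:oracle} completes the proof.
\end{proof}

\subsection{Optimally Tuned Risk}

Fix the means, and let $r^{\TL}=\inf_{t\ge0}R^{\TL}(t)$ and $r^{\TRP}=\inf_{t\ge0}R^{\TRP}(t)$.
Conjecture 1 of \citet{wycoff} is that $r^{\TRP}<r^{\TL}$, with both infima written as minima.
As $t\to\infty$, both estimators tend to the target-only Lasso $\Pi(0)=S(\bar y_0,a)$, whose MSE we denote by $R_\infty$.

\begin{corollary}\label{cor:conj}
For all $\mu_0,\mu_1\in\R$ and $\rho,L>0$:
\begin{enumerate}
\item[(a)] $r^{\TRP}\le r^{\TL}$, with equality if and only if $r^{\TRP}=R_\infty$.
\item[(b)] If $r^{\TL}$ is attained, then so is $r^{\TRP}$, and $r^{\TRP}<r^{\TL}$.
\item[(c)] If $\mu_0\mu_1>0$, then $r^{\TL}$ is attained.
\item[(d)] If $\mu_0(\rho\mu_0+\mu_1)\le0$, then $r^{\TRP}=r^{\TL}=R_\infty$ and neither is attained.
\end{enumerate}
\end{corollary}
\begin{proof}
We deduce this from Theorem \ref{thm:oracle} in Appendix \ref{ap:conj}.
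\end{proof}

The conjecture is thus true as stated whenever its minima exist.
If it is read with infima, strictness fails exactly when neither method can gain anything from the source.
By (d), this happens on a set of means with nonempty interior.

\section{Discussion}

\subsection{Summary}

We wrote the error distributions of the Trans-Lasso and the MAP-TRP in a common form and used it to find all pairs of source penalties under which the MAP-TRP stochastically dominates.
The same representation showed that, at any given means, every Trans-Lasso is improved upon under all nondecreasing losses by a single MAP-TRP.

\subsection{Limitations}

We assume Gaussian noise with known variances and, in regression, orthogonal designs.
Some restriction on the design is needed, since \citet{wycoff} give a correlated example in which MSE dominance fails.
The penalty in Theorem \ref{thm:oracle} depends on the unknown means, so that theorem compares two families of estimators and does not provide a procedure.
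Applying it in regression would require a separate penalty for each coordinate.
Our results do not cover penalties chosen from the data.

\subsection{Future Work}

We expect the infimum in Theorem \ref{thm:critical} to equal $2$, but have not proved this.
It would also be useful to know which correlated designs preserve dominance, and whether any of it survives cross-validation.

\appendix

\section{Outline of Appendices}

Appendix \ref{ap:tail} derives the error distributions, and Appendix \ref{ap:maps} studies the maps $q$ and $m$.
Appendix \ref{ap:compare} proves three comparison inequalities.
Appendix \ref{ap:proofs} assembles these into the three theorems, and Appendix \ref{ap:mse} contains the results on squared error.

\section{Derivation of the Error Distributions}\label{ap:tail}

\subsection{The Closed Forms}

For fixed $\theta_1$, the minimizer of $\rho(\theta_0-\bar y_0)^2/2+L|\theta_0-\theta_1|$ is $\Pi(\theta_1)$.
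This gives the formula for $\hat\mu_t^{\TL}$.

On the diagonal $\theta_0=\theta_1$, the cost \eqref{eq:cost} is minimized at $z=S(\rho\bar y_0+\bar y_1,t)/(1+\rho)$.
The optimality condition for $z$ can be written as $z=S(\bar y_1+\rho(\bar y_0-z),t)$.
If $|z-\bar y_0|\le a$, then $(z,z)$ satisfies the optimality conditions for \eqref{eq:cost}, with $\rho(\bar y_0-z)\in[-L,L]$ as the subgradient of the transfer penalty.
If $z>\bar y_0+a$, then $S(\bar y_1-L,t)\ge z>\bar y_0+a$, so these conditions hold at $(\bar y_0+a,S(\bar y_1-L,t))$.
The case $z<\bar y_0-a$ is symmetric.
The first coordinate of the minimizer is thus always $\Pi(z)$.

\subsection{Proof of Proposition \ref{prop:tail}}

Write $\hat\mu=\Pi(z)$, where $z$ is the relevant argument in \eqref{eq:closed}.
For $v\in\R$, put
\[
W_v=\rho(\bar y_0-\mu_0-v)\sim N(-\rho v,\rho)\,,\qquad G_v=\bar y_1-\mu_1-v\sim N(-v,1)\,.
\]
The law of $(G_v,W_v)$ has density $\exp\{-v(g+w)-(1+\rho)v^2/2\}$ with respect to the law of $(G_0,W_0)$.
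Hence, for bounded measurable $f$,
\begin{equation}\label{eq:tilt}
\E\big[f(G_v,W_v);|W_v|<L\big]=c(v)\,\E\big[e^{-vZ}f(G,W)\big]\,.
\end{equation}
By the definition of $\Pi$, up to null sets,
\begin{align*}
\{\hat\mu>\mu_0+v\}&=\{W_v>L\}\cup\{|W_v|<L,\ z>\mu_0+v\}\,,\\
\{\hat\mu<\mu_0+v\}&=\{W_v<-L\}\cup\{|W_v|<L,\ z<\mu_0+v\}\,.
\end{align*}
Let $T_v=G_v$ for the Trans-Lasso and $T_v=G_v+W_v$ for the MAP-TRP.
Since $\mu_0+u>0$, the event $z>\mu_0+u$ is the event $T_u>t-d$.
The event $z<\mu_0-u$ is $T_{-u}<t-d$ if $u<\mu_0$, and it is $T_{-u}<-t-d$ if $u\ge\mu_0$.
We apply \eqref{eq:tilt} with $v=\pm u$, and use that $(G,W)$ and $(-G,-W)$ have the same law, to obtain
\begin{align*}
\Pb(\hat\mu>\mu_0+u)&=b(u)+c(u)A_T(u,t-d)\,,\\
\Pb(\hat\mu<\mu_0-u)&=b(u)+c(u)\times
\begin{cases}
A_T(u,d-t)\,,&u<\mu_0\,,\\
A_T(u,t+d)\,,&u\ge\mu_0\,.
\end{cases}
\end{align*}
It remains to add these and to note that, with $x=|t-d|$,
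\[
A_T(u,x)+A_T(u,-x)=\E[e^{-uZ};T>x]+\E[e^{uZ};T<x]=\E[e^{uZ}]-2B_T(u,x)\,.
\]
This proves \eqref{eq:tail}. \qed

\section{Basic Properties of $q$ and $m$}\label{ap:maps}

The variable $Z$ has a smooth, positive, even density.
Hence $q$ is a smooth, odd, increasing bijection of $\R$, and $q(G)$ has the law of $Z$.
We write
\[
\xi(x)=q(x)-x\,.
\]
That $\xi$ is nondecreasing is a case of the dispersivity of log-concave laws \citep{lewis}.
We also need $\xi(x)/x$ to be monotone, which is a comparison of $Z$ and $G$ in the $r$-ordering of \citet{lawrence}.
The following argument gives both.

\begin{lemma}\label{lem:shape}
The function $\xi$ is odd and strictly increasing, and $\xi(x)\to L$ as $x\to\infty$.
The ratio $\xi(x)/x$ is nonincreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
For $r\in[0,1]$, define $q_r(x)$ by $\E[\Phi(q_r(x)-rW)]=\Phi(x)$.
Each $q_r$ is odd and strictly increasing, $q_0(x)=x$, and $q_1=q$.
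Implicit differentiation gives
\[
\partial_rq_r(x)=\psi_r(q_r(x))\,,\qquad
\psi_r(z)=\frac{\E[W\phi(z-rW)]}{\E[\phi(z-rW)]}
=\frac{\int_{-L}^Lw\,e^{rzw}k(w)\,dw}{\int_{-L}^Le^{rzw}k(w)\,dw}\,,
\]
where $k(w)=e^{-\alpha w^2/2}$ and $\alpha=\rho^{-1}+r^2$.

Fix $r>0$.
The function $\psi_r$ is odd, and its derivative is $r$ times a positive variance.
It tends to $L$ as $z\to\infty$, because the tilted density concentrates at $L$.
Since $wk(w)=-\alpha^{-1}\frac{d}{dw}\{k(w)-k(L)\}$, integration by parts gives, for $z>0$,
\[
\frac{\psi_r(z)}{z}=\frac r\alpha\left(1-\frac{k(L)}{K(rz)}\right),\qquad
K(h)=\frac{\int_0^Lk(w)\cosh(hw)\,dw}{\int_0^L\cosh(hw)\,dw}\,.
\]
The derivative $K'(h)$ is the covariance of $k(w)$ and $w\tanh(hw)$ under the density proportional to $\cosh(hw)$ on $(0,L)$.
For $h>0$ the first function decreases and the second increases, so $K'(h)\le0$.
Thus $\psi_r(z)/z$ is nonincreasing on $(0,\infty)$.

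The two monotonicity claims now follow from
\[
\xi(x)=\int_0^1\psi_r(q_r(x))\,dr\,,\qquad
\log\frac{q(x)}{x}=\int_0^1\frac{\psi_r(q_r(x))}{q_r(x)}\,dr\quad(x>0)\,.
\]
The limit follows from the first identity by bounded convergence, since $q_r(x)\ge x$ for $x>0$.
\end{proof}

We will use the Neyman--Pearson lemma in the following form.
Let $X$ have a continuous law, let $A$ be an event with $\Pb(A)=\Pb(X>x)$, and let $f$ be nondecreasing with $f(X)$ integrable. Then
\begin{equation}\label{eq:np}
\E[f(X);A]\le\E[f(X);X>x]\,,
\end{equation}
because $(f(X)-f(x))(\one_{\{X>x\}}-\one_A)\ge0$.
The inequality is strict if $f$ is strictly increasing and the two events differ with positive probability.
The events $\{G>x\}$ and $\{Z>q(x)\}$ have equal probability and do so differ.
Taking $f(z)=-e^{-uz}$ and $f(z)=z$, we get, for all $x\in\R$ and $u>0$,
\begin{align}
A_Z(u,q(x))&<A_G(u,x)\,,\label{eq:onetail}\\
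\E[Z;Z>q(x)]&>\E[Z;G>x]=\phi(x)\,.\label{eq:mean}
\end{align}
We also record that, since $|W|<L$,
\begin{equation}\label{eq:incl}
\{Z>2L\}\subset\{G>L\}\subset\{Z>0\}\,,
\end{equation}
where the first two events differ with positive probability.

\begin{lemma}\label{lem:m}
The function $m$ is well defined and continuous, $m(x)>q(x)$ for $x\ge0$, and $0<\kappa<L$.
Moreover, for $x\ge0$, the number $y=q^{-1}(m(x))$ satisfies $y>x$ and
\begin{equation}\label{eq:identity}
\phi(x)-\phi(y)=\int_y^\infty\xi(g)\phi(g)\,dg\,.
\end{equation}
\end{lemma}
\begin{proof}
On $[0,\infty)$, the map $z\mapsto\E[Z;Z>z]$ is continuous and decreases strictly to $0$.
By \eqref{eq:mean}, equation \eqref{eq:m} therefore has a unique solution, which is continuous in $x$ and exceeds $q(x)$.
The continuous function $m(x)-x$ is positive on $[0,1]$ and exceeds $\xi(1)>0$ on $[1,\infty)$, so $\kappa>0$.
By \eqref{eq:incl}, $\E[Z;Z>2L]<\E[Z;G>L]=\phi(L)$.
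Hence $m(L)<2L$ and $\kappa<L$.
Finally,
\[
\phi(x)=\E[q(G);G>y]=\phi(y)+\E[\xi(G);G>y]\,.\qedhere
\]
\end{proof}

\section{Comparison Inequalities}\label{ap:compare}

The first inequality handles the case $u<\mu_0$ of \eqref{eq:tail}.

\begin{lemma}\label{lem:inner}
If $x\ge0$ and $0\le x'\le m(x)$, then $B_Z(u,x')>B_G(u,x)$ for all $u>0$.
\end{lemma}
\begin{proof}
Since $B_Z(u,\cdot)$ decreases on $[0,\infty)$, we may assume that $x'=m(x)$, which is positive.
Let $f_W$ and $f_Z$ be the densities of $W$ and $Z$.
For $z>0$, put
\[
h(z)=\int_x^\infty\phi(g)\{f_W(z-g)-f_W(z+g)\}\,dg\,.
\]
The density $f_W$ is even and nonincreasing on $[0,\infty)$, and $|z-g|\le z+g$ in this integral.
Therefore $0\le h\le f_Z$.
The function $h$ is continuous, as a difference of convolutions of a bounded function with an integrable one.
For odd $f$ with $f(Z)$ integrable, folding the negative half-line onto the positive one gives
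\[
\E[f(Z);G>x]=\int_0^\infty f(z)h(z)\,dz\,.
\]

Let $J(z)=f_Z(z)\one_{\{z>x'\}}-h(z)$.
Then $J\le0$ on $(0,x')$ and $J\ge0$ on $(x',\infty)$.
It is not almost everywhere zero, since it has a jump at $x'$.
By \eqref{eq:m}, $\int_0^\infty zJ(z)\,dz=0$.
Consequently
\[
B_Z(u,x')-B_G(u,x)=\int_0^\infty\left(\frac{\sinh(uz)}{z}-\frac{\sinh(ux')}{x'}\right)zJ(z)\,dz>0\,,
\]
because $\sinh(uz)/z$ is strictly increasing on $(0,\infty)$.
\end{proof}

The second inequality reduces the case $u\ge\mu_0$ of \eqref{eq:tail} to a comparison at $u=0$.

\begin{lemma}\label{lem:outer}
Suppose that the real numbers $x_1,x_2,z_1,z_2$ satisfy $q(x_1)\le z_1\le z_2$ and
\[
\Pb(Z>z_1)+\Pb(Z>z_2)\le\bPhi(x_1)+\bPhi(x_2)\,.
\]
Then $A_Z(u,z_1)+A_Z(u,z_2)<A_G(u,x_1)+A_G(u,x_2)$ for all $u>0$.
\end{lemma}
\begin{proof}
Let $y_i=q^{-1}(z_i)$, so that $x_1\le y_1\le y_2$, and put
\[
J(g)=\one_{\{g>x_1\}}+\one_{\{g>x_2\}}-\one_{\{g>y_1\}}-\one_{\{g>y_2\}}\,.
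\]
Then $J(g)\ge0$ for $g\le y_2$ and $J(g)\le0$ for $g>y_2$.
By hypothesis, $\E[J(G)]\ge0$.
Since $G$ and $W$ are independent,
\[
\sum_{i=1}^2\{A_G(u,x_i)-A_G(u,y_i)\}=\E[e^{-uW}]\,\E[e^{-uG}J(G)]\ge\E[e^{-uW}]\,e^{-uy_2}\,\E[J(G)]\ge0\,.
\]
By \eqref{eq:onetail}, $A_Z(u,z_i)<A_G(u,y_i)$ for each $i$, and the result follows.
\end{proof}

The third inequality supplies the hypothesis of Lemma \ref{lem:outer} when thresholds are matched by $m$.
The second term on its left may exceed the second term on its right, so the two tails must be treated together.

\begin{lemma}\label{lem:twotail}
For all $x\ge0$ and $D\ge0$,
\[
\Pb\big(Z>m(x)\big)+\Pb\big(Z>m(x)+D\big)\le\bPhi(x)+\bPhi(x+D)\,.
\]
\end{lemma}
\begin{proof}
Let $y_1=q^{-1}(m(x))$ and $y_2=q^{-1}(m(x)+D)$, so that $0\le x<y_1\le y_2$.
We must show that
\begin{equation}\label{eq:goal}
\bPhi(y_2)-\bPhi(x+D)\le\bPhi(x)-\bPhi(y_1)\,.
\end{equation}
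This is clear if $y_2\ge x+D$, so suppose that $y_2<x+D$.
Put $\epsilon=\xi(y_2)/y_2$.
By Lemma \ref{lem:shape}, $\xi(y_1)\ge\epsilon y_1$.
Since $D=q(y_2)-q(y_1)$,
\[
x+D-y_2=x-y_1+\xi(y_2)-\xi(y_1)\le\epsilon(y_2-y_1)\,.
\]
The left side of \eqref{eq:goal} is therefore at most $\epsilon(y_2-y_1)\phi(y_2)$.
For the right side, \eqref{eq:identity} gives
\begin{align*}
y_1\{\bPhi(x)-\bPhi(y_1)\}&\ge\int_x^{y_1}g\phi(g)\,dg=\int_{y_1}^\infty\xi(g)\phi(g)\,dg\\
&\ge\xi(y_1)(y_2-y_1)\phi(y_2)\ge y_1\,\epsilon(y_2-y_1)\phi(y_2)\,.
\end{align*}
Dividing by $y_1>0$ proves \eqref{eq:goal}.
\end{proof}

\section{Stochastic Domination Details}\label{ap:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

Clearly (ii) implies (i).

\textbf{(iii) implies (ii).}
Let $\mu_0\ge0$ and $d=\mu_1-\mu_0$.
First suppose that $0<u<\mu_0$.
Since $0\le t'-t\le\kappa$,
\[
|t'-d|\le|t-d|+\kappa\le m(|t-d|)\,.
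\]
Lemma \ref{lem:inner} and \eqref{eq:tail} give the strict inequality.

Next suppose that $u\ge\mu_0$ and $u>0$.
The second case of \eqref{eq:tail} is even in $d$, so we may take $d\ge0$.
We will apply Lemma \ref{lem:outer} with $(x_1,x_2)=(t-d,t+d)$ and $(z_1,z_2)=(t'-d,t'+d)$.
Since $\xi$ is increasing, $q(t-d)\le q(t)-d\le t'-d$, which is the first hypothesis.
For the second,
\begin{align*}
\Pb(Z>t'-d)+\Pb(Z>t'+d)&=\Pb(|Z+d|>t')\le\Pb\big(|Z+d|>q(t)\big)\\
&=e^{-d^2/2}\,\E\big[\cosh(dG);|Z|>q(t)\big]\\
&\le e^{-d^2/2}\,\E\big[\cosh(dG);|G|>t\big]\\
&=\bPhi(t-d)+\bPhi(t+d)\,.
\end{align*}
The second and fourth lines use the likelihood ratio of $G+d$ to $G$, together with symmetry.
The third is \eqref{eq:np} with $X=|G|$, which applies because $\Pb(|Z|>q(t))=\Pb(|G|>t)$.
Lemma \ref{lem:outer} and \eqref{eq:tail} now give the strict inequality.

\textbf{(i) implies (iii).}
At $\mu_0=\mu_1=0$, statement (i) says that $A_Z(u,t')\le A_G(u,t)$ for all $u>0$.
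Letting $u\downarrow0$ gives $\Pb(Z>t')\le\bPhi(t)$, so $t'\ge q(t)\ge t$.

Now fix $x\ge0$, and take $\mu_0=1$ and $d=t-x$.
Statement (i) says that $B_Z(u,x+t'-t)\ge B_G(u,x)$ for $0<u<1$.
Dividing by $u$ and letting $u\downarrow0$ gives $\E[Z;Z>x+t'-t]\ge\phi(x)$.
Hence $t'-t\le m(x)-x$ for every $x\ge0$, that is, $t'-t\le\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:critical}}\label{ap:critical}

\textbf{Lower bound.}
Let $t_0=1.95$ and
\[
\gamma=\int_{t_0}^\infty(g-t_0)\phi(g)\,dg=\phi(t_0)-t_0\bPhi(t_0)\,.
\]
The values $\phi(t_0)<0.0596$ and $\bPhi(t_0)>0.02558$ give $\gamma<0.0098$. Therefore
\begin{equation}\label{eq:num}
2\gamma/\phi(0)<5.02\times0.0098<2-t_0\,.
\end{equation}
Since $\xi$ is increasing and $\xi(t^*)=\kappa$, it suffices to show that $m(x)-x\ge\xi(t_0)$ for each $x\ge0$.
Put $y=q^{-1}(m(x))$ and $\Delta=y-x>0$, so that
\[
m(x)-x=\Delta+\xi(y)\,.
\]
If $y\ge t_0$ we are done, so suppose that $y<t_0$.

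Set $\epsilon=\xi(t_0)/t_0$ and $\beta=1-\gamma/\phi(y)$.
Both are positive, as $\gamma<\phi(t_0)<\phi(y)$.
By Lemma \ref{lem:shape}, $\xi(g)\ge\epsilon\min(g,t_0)$ for $g\ge0$.
Inserting this into \eqref{eq:identity} gives $\phi(x)/\phi(y)\ge1+\epsilon\beta$.
We take logarithms and use $\log(1+v)\ge2v/(2+v)$ for $v\ge0$ to get
\[
\Delta\left(y-\frac\Delta2\right)\ge\frac{2\epsilon\beta}{2+\epsilon\beta}\,,
\qquad\text{that is,}\qquad
\left(y-\frac\Delta2\right)\left(\frac{\Delta}{\epsilon\beta}+\frac\Delta2\right)\ge1\,.
\]
Two positive numbers with product at least $1$ have sum at least $2$.
Hence $\Delta\ge\epsilon\beta(2-y)$.

The function $(2-y)/\phi(y)$ is nonincreasing on $[0,2)$, since its logarithmic derivative is $-(y-1)^2/(2-y)$.
By \eqref{eq:num},
\[
\beta(2-y)=2-y-\gamma\,\frac{2-y}{\phi(y)}\ge2-y-\frac{2\gamma}{\phi(0)}\ge t_0-y\,.
\]
Thus $m(x)-x\ge\epsilon(t_0-y)+\epsilon y=\xi(t_0)$.

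\textbf{Upper bound.}
Fix $t>2$ and $\rho>0$.
As $L\to\infty$, $Z$ converges in law to $N(0,1+\rho)$, and its second moment stays bounded.
The monotone functions $\Pb(Z>z)$ and $\E[Z;Z>z]$ on $[0,\infty)$ therefore converge pointwise to their strictly decreasing Gaussian counterparts.
Solving \eqref{eq:q} and \eqref{eq:m} for the limit law, we find
\[
\xi(t)\to t\big(\sqrt{1+\rho}-1\big)\,,\qquad
m(1)-1\to\sqrt{(1+\rho)\{1+\log(1+\rho)\}}-1\,.
\]
As $\rho\downarrow0$, these limits are $t\rho/2+O(\rho^2)$ and $\rho+O(\rho^2)$.
Choosing $\rho$ small and then $L$ large gives $\xi(t)>m(1)-1\ge\kappa$, so that $t^*(\rho,L)<t$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{ap:oracle}

Changing the signs of both means if necessary, we assume that $\mu_0\ge0$ and $d=\mu_1-\mu_0$.
Let $x=|t-d|$, so that $t'-d=m(x)$ and $t'>d+x\ge t$.
For $0<u<\mu_0$, the claim follows from \eqref{eq:tail} and Lemma \ref{lem:inner}.

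Now let $u\ge\mu_0$ and $u>0$.
We have $t-d\le x$ and $t+d\le x+2d$, and $A_G(u,\cdot)$ is decreasing.
By \eqref{eq:tail}, it is therefore enough to show that
\[
A_Z(u,m(x))+A_Z(u,m(x)+2d)<A_G(u,x)+A_G(u,x+2d)\,.
\]
If $d\ge0$, this is Lemma \ref{lem:outer}.
Its hypotheses hold because $m(x)>q(x)$ and by Lemma \ref{lem:twotail} with $D=2d$.
If $d<0$, the monotonicity of $\xi$ gives $m(x)+2d>q(x)+2d>q(x+2d)$.
Since $A_Z(u,\cdot)$ is decreasing, the inequality then holds term by term by \eqref{eq:onetail}. \qed

\section{Squared Error Risk Comparison}\label{ap:mse}

Both estimators lie within $a$ of $\bar y_0$.
Their absolute errors are thus bounded by $|\bar y_0-\mu_0|+a$, whose law is free of the means and of the source penalty.
This justifies the passages to the limit below.

\subsection{Proof of Corollary \ref{cor:conj}}\label{ap:conj}

\textbf{Parts (a) and (b).}
By dominated convergence, both risks extend continuously to the compact interval $[0,\infty]$, with the value $R_\infty$ at $\infty$.
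In particular, both infima are at most $R_\infty$, and an infimum below $R_\infty$ is attained at a finite point.
If $r^{\TL}$ is attained, Theorem \ref{thm:oracle} gives $r^{\TRP}<r^{\TL}\le R_\infty$, which proves (b).
If it is not attained, then $r^{\TL}=R_\infty\ge r^{\TRP}$.
These two cases prove (a).

\textbf{Part (c).}
We may assume that $\mu_0,\mu_1>0$.
For fixed $z\in\R$, let $\Lambda(z)=\E[(\Pi(z)-\mu_0)^2]$.
Its derivative
\[
\Lambda'(z)=2(z-\mu_0)\,\Pb(|z-\bar y_0|<a)
\]
is bounded and continuous, and $\Lambda'(0)<0$.
By independence, $R^{\TL}(t)=\E[\Lambda(S(\bar y_1,t))]$, so
\[
R^{\TL}(t)-R_\infty=\int_0^\infty\Lambda'(z)\bPhi(z+t-\mu_1)\,dz-\int_0^\infty\Lambda'(-z)\bPhi(z+t+\mu_1)\,dz\,.
\]
Let $I(t)=\int_0^\infty\bPhi(z+t-\mu_1)\,dz$.
We use the bound $\bPhi(y+\delta)\le e^{-\delta y}\bPhi(y)$ for $\delta\ge0$ twice.
First, the probability density $\bPhi(z+t-\mu_1)/I(t)$ on $(0,\infty)$ gives mass at most $e^{-\delta(t-\mu_1)}$ to $(\delta,\infty)$, so it concentrates at $0$ as $t\to\infty$.
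Second, the last integral is $O\big(e^{-2\mu_1(t-\mu_1)}I(t)\big)$.
Therefore $\{R^{\TL}(t)-R_\infty\}/I(t)\to\Lambda'(0)<0$.
It follows that $r^{\TL}<R_\infty$, so $r^{\TL}$ is attained.

\textbf{Part (d).}
We may assume that $\mu_0\ge0$.
Let $\bar w=(\rho\bar y_0+\bar y_1)/(1+\rho)$, with density $f$, and let $V=\bar w-\bar y_0$.
These Gaussian variables are uncorrelated, hence independent.
With $\tau=t/(1+\rho)$, we have $\hat\mu_t^{\TRP}=\Pi(S(\bar w,\tau))$, which is Lipschitz in $\tau$.
Its derivative in $\tau$ is $-1$ on $\{\bar w>\tau,\ |V-\tau|<a\}$, is $+1$ on $\{\bar w<-\tau,\ |V+\tau|<a\}$, and is almost surely zero elsewhere.
Hence
\[
\frac{dR^{\TRP}}{d\tau}=-2\int_0^\infty\big\{(z-\mu_0)h_+(z)+(z+\mu_0)h_-(z)\big\}\,dz\,,
\]
where $h_\pm(z)=f(\pm(\tau+z))\,\Pb(|V\mp\tau|<a)>0$.
If $\mu_0=0$, the integrand is positive.
If $\mu_0>0$, the hypothesis gives $\E[\bar w]\le0$ and $\E[V]<0$.
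Each factor of $h_-$ is then at least the corresponding factor of $h_+$, and the integrand is again positive.
So $R^{\TRP}$ decreases strictly to $R_\infty$.
By (a), $r^{\TL}=r^{\TRP}=R_\infty$, and by (b), $r^{\TL}$ is not attained either. \qed

\subsection{Proof of Proposition \ref{prop:imposs}}\label{ap:imposs}

For $h\ge0$, let
\[
H(h)=\int_0^\infty u\,c(u)\{B_G(u,L)-B_Z(u,L+h)\}\,du\,.
\]
Since $c(u)\E[e^{uZ}]\le e^{Lu-\rho u^2/2}$, the function $H$ is finite and continuous.
It is increasing, and $H(L)>0$ by \eqref{eq:incl}.
Fix $h_0\in(0,L)$ with $H(h_0)>0$, and put $\delta=(L-h_0)/2$.
Neither number depends on $t$.

Suppose first that $t'\ge t+h_0$.
Take $d=t-L$ and let $\mu_0\to\infty$.
By \eqref{eq:tail},
\[
R^{\TRP}(t')-R^{\TL}(t)\to4H(t'-t)>0\,.
\]

Suppose instead that $t'<t+h_0$, and take $\mu_0=\mu_1=0$.
By \eqref{eq:tail},
\[
R^{\TRP}(t')-R^{\TL}(t)=4\,\E[\omega(Z);Z>t']-4\,\E[\omega(Z);G>t]\,,\qquad
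\omega(z)=\int_0^\infty u\,c(u)e^{-uz}\,du\,.
\]
The function $\omega$ is positive and decreasing, and $z^2\omega(z)\to c(0)>0$ as $z\to\infty$.
On the event $\{W>L-\delta,\ t-\delta<G\le t\}$ we have $t'<Z<t+L$, while on $\{G>t\}$ we have $Z>t-L$.
Therefore
\[
\frac{\E[\omega(Z);Z>t']}{\E[\omega(Z);G>t]}\ge
\frac{\omega(t+L)}{\omega(t-L)}\;\Pb(W>L-\delta)\;\frac{\bPhi(t-\delta)-\bPhi(t)}{\bPhi(t)}\,.
\]
The right side does not depend on $t'$ and tends to infinity with $t$.
For large $t$, every $t'$ thus gives $R^{\TRP}(t')>R^{\TL}(t)$ at some pair of means. \qed

\end{document}
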